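# A Nearly Tight Lower Bound for Constraint-Reduced Optimization with Working Sets of Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint-reduced algorithms solve a problem with $m$ variables and $p\gg m$ constraints by repeatedly scanning the constraints and keeping some of them in a working set. We show that, in the worst case, even a working set of size $p/\mathrm{poly}(m)$ saves almost no scans. Fix $\eta>0$, let $m$ be large, and let $p\ge m^{9/2}$ be polynomial in $m$. Every randomized algorithm whose shared memory holds at most $p/m^{9/2}$ constraints, and as many further bits, needs $m^{-\eta}\min\{m,\sqrt m\log(1/\epsilon)\}$ scans to approximate the optimal value of a well-scaled linear program within $\epsilon\le 1/5$. At accuracy $1/5$, a bound of $m^{1/2-\eta}$ scans holds with memory $p/m^{5/2}$. Computation and per-constraint storage are unrestricted. Known linear programming algorithms that store about $m^2$ numbers or constraints attain these counts, up to $m^\eta$ and logarithmic factors. The lower bounds carry over to block diagonal semidefinite optimization.

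**Keywords:** constraint reduction, interior point methods, linear programming, semidefinite programming, working sets, lower bounds, streaming algorithms, pointer chasing.

**AMS Classification:** 90C05, 90C22, 90C51, 68Q17

## 1 Introduction

In this work, we ask whether an algorithm that keeps more constraints can finish in fewer iterations. We count scans of the constraints and allow unlimited computation on the working set. With all $p$ constraints in memory, one scan suffices. We prove that with $p/m^{9/2}$ of them, the worst case is essentially no better than with about $m^2$.

Constraint reduction for linear programming (LP) goes back to Dantzig and Ye [10]. Tits, Absil, and Woessner [20] and Winternitz et al. [23] proved convergence of constraint-reduced *primal-dual* interior point methods (IPMs). Park and O'Leary [18] obtained a polynomial iteration bound, for block diagonal semidefinite programming (SDP). Their guaranteed step length decreases as more reduction is allowed. This raises the question of how the best possible iteration count depends on the size of the working set.

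Two upper bounds are known for small memory. Clarkson's sampling method [9], as implemented by Assadi, Karpov, and Zhang [4], takes $O(m\log p)$ scans, or $O(m)$ scans with $\sqrt p\,\mathrm{poly}(m,\log p)$ stored constraints. The IPM of Lee and Sidford [13] takes $\tilde O(\sqrt m\log(1/\epsilon))$ iterations, and Liu et al. [14] achieved that number of scans in $\tilde O(m^2)$ space. Here $\tilde O$ hides powers of $\log p$. Song and Zhang [19] recently extended the Lee–Sidford barrier to SDP.

Most lower bounds for IPMs are geometric. Todd and Ye [21], Deza, Nematollahi, and Terlaky [11], and Allamigeon et al. [1, 2] studied methods tied to a central path or to particular search directions. Nemirovski [16] and Bubeck et al. [7] bounded the number of rounds of parallel queries to a local oracle. These arguments do not cover an algorithm that inspects every constraint and solves arbitrary problems on a large working set.

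For such algorithms, Chan and Chen [8] and Assadi, Karpov, and Zhang [4] proved trade-offs in two dimensions, which force at most logarithmically many scans. Vempala, Wang, and Woodruff [22] and Ghadiri et al. [12] bounded the total communication needed for LP. Assadi, Chen, and Khanna [3] obtained polynomially many scans for minimum cut with exponentially large weights. We know of no earlier bound that forces polynomially many scans on a well-scaled LP when the memory is $p^{1-\gamma}$ for small $\gamma>0$.

In this study, we prove such a bound with the optimal exponents of $m$ and $\log(1/\epsilon)$ (Theorems 3.1 and 3.2). We encode about $\sqrt m$ successive table lookups in an LP with $m$ variables. The encoding has two properties that are hard to obtain together: errors grow only polynomially along the chain of lookups, and the number of constraints is *linear* in the table size. The second property is what permits a nearly linear working set.

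The communication argument adapts the pointer chasing bound of Nisan and Wigderson [17] to a planted distribution; see [15, 24] for sharper bounds in the unplanted case. Our reuse of variables borrows hashed marks from Bloom [6] and the dyadic decomposition from Bentley and Saxe [5].

Section 2 defines the model and the encoding. Section 3 proves the lower bounds, and Section 4 lists open questions.

## 2 Scan Algorithms for Block Diagonal SDP

The dual form of an SDP with $p$ blocks is

$$\max_{y\in\mathbb R^m}\ \boldsymbol b^Ty\quad\text{s.t.}\quad Z_j=C_j-\sum_{i=1}^m y_iA_{ij}\succeq0,\quad j=1,\dots,p. \tag{1}$$

For a lower bound it suffices to treat blocks of size one. Let $\mathcal L(m,p)$ be the class of problems

$$\max\ y_1\quad\text{s.t.}\quad a_j^Ty\le c_j\ \ (j=1,\dots,p),\qquad \|y\|_\infty\le1, \tag{2}$$

where $\|a_j\|_1\le1$ and $1/m\le c_j\le1$. These problems are well scaled: the feasible region contains the ball of radius $1/m$ about the origin and lies in the ball of radius $\sqrt m$. Table 1 collects our notation.

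| Symbol | Meaning |
|---|---|
| $[N]$ | the set $\{0,\dots,N-1\}$ |
| $\log$ | logarithm to base 2 |
| $S$ | capacity of the shared memory |
| $n$, $N$ | number of tables, and number of entries in each |
| $K$, $J$ | branching factor and depth of a tree |
| $k$ | length of the depth-first tour of the tree |
| $\sigma$, $z$, $G$ | score, cap, and gap (Section 2.3) |

Table 1: Notation for the lower bound.

The following assumption is in force throughout.

**Assumption 2.1** (Parameters). *The numbers $0<\eta\le1$ and $C\ge5$ are fixed, $p\le m^C$, and $m$ is sufficiently large in terms of $\eta$ and $C$.*

Set $J=\lceil6/\eta\rceil$ and $r=\lceil C(2J+12)\rceil$. Let $K$ be the largest power of two with $K^{2J+11}\le m$. For large $m$, the number $K$ exceeds any given constant and any given power of $\log m$, and

$$K^{2J+11}\le m\le \tfrac14K^{2J+12},\qquad K^{12}\le m^\eta,\qquad p\le K^r. \tag{3}$$

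### 2.1 Scans and Working Sets

**Definition 2.1.** A *scan algorithm of capacity $S$* has a shared memory that holds at most $S$ input constraints and $S$ further bits. Each constraint also has private storage of unlimited size. Initially no storage depends on the input.

A *scan* visits the constraints in the order $j=1,\dots,p$. At the visit to $j$, the algorithm may update the shared memory and the private storage of $j$ by any computation on these, constraint $j$, and a common random string. The output is a function of the final shared memory and the random string.

For problem (2), the usual IPMs fit this model when their shared quantities are kept to finite precision. The variables $X_j$ and $Z_j$ are private. The Schur complement matrix, its right-hand side, and the norms that determine a step length are obtained from sums over blocks.

In the algorithm of [18], one scan can also retain the blocks with the largest $\|X_j\otimes Z_j^{-1}\|$. The reduction conditions compare quadratic functions of $\Delta y$, whose coefficients are again sums over blocks. Thus an iteration takes a constant number of scans, provided the active blocks and these sums fit in the shared memory. The model also permits much more, such as solving the problem on the working set exactly.

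Finite precision is a necessary restriction, since one exact real number can encode the whole input.

### 2.2 Planted Pointer Chasing

Let $N$ be a multiple of $K$ with $KN\le p$, and let $V=[K]\times[N]$. A *trail* is a sequence $v_t=(s_t,u_t)\in V$, $t=1,\dots,n$. We call $s_t$ a *symbol* and $u_t$ a *pointer*, and we put $u_0=0$.

A distribution on trails is *$\kappa$-spread* if it has two properties:

- Given any values of $v_1,\dots,v_{t-1}$, each value of $v_t$ has probability at most $\kappa/|V|$.
- The last value $v_n$ is uniform and independent of the earlier ones.

Given a trail, we form tables $F_1,\dots,F_n:[N]\to V$ by *planting* the entries $F_t(u_{t-1})=v_t$ and choosing all other entries independently and uniformly. Alice receives the odd-numbered tables and Bob the even-numbered ones.

**Lemma 2.1** (Similar to [17]). *Let the trail distribution be $\kappa$-spread. Suppose that Alice and Bob exchange $R\le n-1$ messages, in a fixed speaking order and with fixed lengths totaling $M$ bits. Then any guess for the parity of $u_n$ based on the messages is correct with probability at most*

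$$\tfrac12+R\kappa^2\sqrt{M/N}.$$

*Proof.* See Appendix. □

We call a map from lists of tables to $\mathcal L(m,p)$ an *encoding* if each constraint depends on at most one table entry, at a position determined by the index of the constraint. We always list the constraints that depend on Alice's tables first. Unused variables and copies of $0\le1$ bring the dimensions up to $m$ and $p$.

**Lemma 2.2.** *Fix an encoding and a $2K$-spread trail distribution. A scan algorithm of capacity $S$ that makes fewer than $n/2$ scans guesses the parity of $u_n$ with probability at most*

$$\tfrac12+4\sqrt{n^3K^5S/N}.$$

*Proof.* Fix the random string. Alice simulates the visits to the constraints that depend on her tables, and Bob simulates the rest. Each keeps the corresponding private storage. They pass the shared memory to each other twice per scan, so there are at most $n-1$ messages.

A stored constraint is described by its index and one table entry. Hence each message needs at most $S(1+4\log p)\le SK$ bits. Apply Lemma 2.1 with $\kappa=2K$ and $M\le nSK$. □

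### 2.3 System LP:Tour

Let $Q=K^3$ and $\delta=4r/Q$. We use two Reed–Solomon codes,

$$h:[N]\times[K]\to[K],\qquad g:[N]\times[Q]\to[Q].$$

Each is obtained by assigning to the pointers distinct polynomials of degree less than $r$ over the field of the corresponding size. This is possible by (3). In either code, *two distinct pointers agree in at most $r-1$ positions*. For $h$ we choose a set of polynomials closed under adding constants, so that $h(\cdot,\tau)$ takes each value exactly $N/K$ times.

Consider the complete $K$-ary tree of depth $J$. Denote its root by $o$ and the children of a node $\nu$ by $\nu\tau$, $\tau\in[K]$. Let $\nu_0,\dots,\nu_k$ be the depth-first tour, with $\nu_0=\nu_k=o$. Then

$$2K^J\le k<k+1\le3K^J.$$

Let $t(\nu)$ be the time of the first visit to $\nu$.

An *address* at a node of depth $j$ is a string $b\in[K]^j$. The root has only the empty address $\emptyset$. If step $t$, from $\nu_{t-1}$ to $\nu_t$, goes down, let $\mathrm{next}_t(b,s)$ be $b$ with $s$ appended. If it goes up, let $\mathrm{next}_t(b,s)$ be $b$ with its last symbol removed.

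---

**System LP:Tour**, for tables $F_1,\dots,F_k$

*Variables.* There is a *cap* $z_{\nu,b}$ for each node $\nu$ and address $b$ at $\nu$. We write $z_o$ for the cap at the root. There are variables $x_{t,b,i,c}$ for each time $t$, each address $b$ at $\nu_t$, and $i,c\in[Q]$. Define the *scores* and *gaps*

$$\sigma_t(b,u)=\frac1Q\sum_{i\in[Q]}x_{t,b,i,g(u,i)},\qquad G_t(b,u)=z_{\nu_t,b}-\sigma_t(b,u).$$

*Constraints.* The following are imposed for every address $b$ and pointer $u$.

For $0\le t\le k$,
$$G_t(b,u)\ge0. \tag{4}$$

For $1\le t\le k$, with $(s,u')=F_t(u)$,
$$\sigma_t(\mathrm{next}_t(b,s),u')\ \ge\ \sigma_{t-1}(b,u)-\delta\,G_{t-1}(b,u). \tag{5}$$

For each non-leaf node $\nu$, with $t=t(\nu)$,
$$\sum_{\tau\in[K]}z_{\nu\tau,\;b\,h(u,\tau)}\ \le\ K\sigma_t(b,u)+r\,G_t(b,u). \tag{6}$$

---

A trail determines addresses $b_0=\emptyset$ and $b_t=\mathrm{next}_t(b_{t-1},s_t)$. The address is the same at all visits to a node $\nu$, and we denote it by $b(\nu)$. The trail is *consistent* if

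$$s_t=h(u_{t(\nu)},\tau)\quad\text{whenever step }t\text{ goes down from }\nu\text{ to }\nu\tau. \tag{7}$$

The *trail constraints* are (4) and (6) with $(b,u)=(b_t,u_t)$, and (5) with $(b,u)=(b_{t-1},u_{t-1})$.

The following remarks explain the design.

1. The score is meant to be the indicator of $(b,u)=(b_t,u_t)$. It uses far fewer than $N$ variables, so wrong pointers have scores of order $\delta$.

2. The last term in (5) forgives these spurious scores. If all caps were $1$, it would let the deficit $1-\sigma_t$ on the trail grow by a factor $1+\delta$ at each step.

3. Constraint (6) stops this growth. On a consistent trail, the $K$ children of a node share about $r$ times the gap of their parent, and $r$ is much smaller than $K$.

4. Each constraint is indexed by a single pointer. Earlier pointers enter only through the address, which takes at most $K^J$ values. The number of constraints is therefore linear in $N$.

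## 3 Lower Bounds on the Number of Scans

### 3.1 Feasibility, Stability, and Fixed Accuracy

We first show that a consistent trail gives a solution of System LP:Tour. We then show that every approximate solution that starts on the trail must follow it.

Put $\zeta_j=\tfrac12K^{-j}$. The *intended point* of a trail is defined as follows:

- $z_{\nu,b(\nu)}=1$, and all other caps at depth $j$ equal $\zeta_j$.
- $x_{t,b_t,i,g(u_t,i)}=1$ for all $t$ and $i$, and all other $x$ variables are zero.

At this point $\sigma_t(b_t,u_t)=1$, and

$$0\le\sigma_t(b_t,u)\le\delta/4\ \text{ for }u\ne u_t,\qquad \sigma_t(b,u)=0\ \text{ for }b\ne b_t. \tag{8}$$

**Lemma 3.1.** *Let the tables contain a consistent trail. Its intended point satisfies the trail constraints with equality, and all other constraints in (4)–(6) with slack at least $K^{-J-3}$.*

*Proof.* By (7), every cap and every score in a trail constraint equals $1$. This gives equality.

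Consider another constraint, and suppose first that its address $b$ is not that of the trail. Let $j$ be the depth. The score at $(b,u)$ is $0$ and the gap is $\zeta_j$. Thus (4) has slack $\zeta_j$, and (5) has slack at least $\delta\zeta_j$. In (6), none of the children's addresses is on the trail, so the slack is $r\zeta_j-K\zeta_{j+1}\ge\zeta_j$.

Now suppose that $b$ is on the trail but $u$ is not. By (8), the gap is at least $1/2$, and the right side of (5) is at most $-\delta/4$. In (6), at most $r-1$ of the children's addresses are on the trail. The left side is therefore at most $r-1+K\zeta_{j+1}\le r-\tfrac12$, while the right side is $r+(K-r)\sigma_t(b,u)\ge r$. □

Let $A=2(10K)^J$.

**Lemma 3.2.** *Let the tables contain a consistent trail. Suppose that a point violates each trail constraint by at most $\omega\ge0$, and that $G_0(\emptyset,u_0)\le\omega$. Then for all $t$ and $\nu$,*

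$$\sigma_t(b_t,u_t)\ge z_o-A\omega,\qquad z_{\nu,b(\nu)}\ge z_o-A\omega.$$

*Proof.* See Appendix. □

Neither lemma depends on the value of $u_0$. Together they give our first bound.

**Theorem 3.1.** *Under Assumption 2.1, let $p\ge m^{5/2}$. Suppose that a scan algorithm of capacity $S\le p/m^{5/2}$ estimates the optimal value of every problem in $\mathcal L(m,p)$ within $1/5$, with probability at least $2/3$. Then in the worst case it makes at least*

$$K^J\ \ge\ m^{1/2-\eta}$$

*scans. This remains true if each $a_j$ has at most $m^\eta$ nonzero entries.*

*Proof.* Let $n=k$, and let $N$ be the largest multiple of $K$ not exceeding $p/m$. Draw the pointers uniformly. Determine the symbols by (7) on downward steps, and draw them uniformly on upward steps. The last step goes up, so this distribution is $K$-spread.

To System LP:Tour add the constraints

$$G_0(\emptyset,u_0)\le0,\qquad \sigma_k(\emptyset,u)\le z_o/2\ \text{ for all odd }u.$$

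All constraints are homogeneous. Relax each by $\omega=1/(8A)$, divide it by $2K$, and maximize $y_1=z_o$ over the unit box.

The rows then have $\ell_1$ norm at most $1$ and at most $3K^3\le m^\eta$ nonzero entries. The right-hand sides equal $1/(16AK)\ge1/m$. There are at most $K^{2J+7}\le m$ variables and at most $K^{2J+1}N\le p$ constraints. Hence this is an encoding.

If $u_n$ is even, the intended point is feasible by Lemma 3.1 and (8), so the optimal value is $1$. If $u_n$ is odd, Lemma 3.2 shows that every feasible point satisfies

$$z_o-A\omega\le\sigma_k(\emptyset,u_n)\le z_o/2+\omega.$$

The optimal value is then at most $2(A+1)\omega\le1/2$. The algorithm therefore finds the parity with probability at least $2/3$.

On the other hand, $S/N\le2m^{-3/2}$, and by (3),

$$n^3K^5\le27K^{3J+5}\le m^{3/2}/K.$$

By Lemma 2.2, fewer than $k/2$ scans give success probability at most $\tfrac12+4\sqrt{2/K}<\tfrac23$. So at least $k/2\ge K^J$ scans are needed, and $K^J\ge\sqrt m/K^6\ge m^{1/2-\eta}$. □

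### 3.2 Dependence on the Accuracy

To obtain the factor $\log(1/\epsilon)$, we chain together $W$ copies of System LP:Tour, where $W\le K^J$ is a power of two. There is no room for $W$ separate sets of variables. The copies therefore share variables, and each copy works at a scale $m$ times smaller than its predecessor.

**Stages.** The copies are called *stages* $w\in[W]$. Each uses one *link table*, followed by $k$ tables for its tour, so $n=W(k+1)$. In every stage we fix $z_o=1$. With $(s,u')$ denoting the entry of the link table of stage $w$ at position $u$, we impose

$$\sigma^{(w)}_0(\emptyset,u')\ge2\sigma^{(w-1)}_k(\emptyset,u)-1\quad(w\ge1,\ u\in[N]). \tag{9}$$

For $w=0$ we impose only $\sigma^{(0)}_0(\emptyset,u')\ge1$, with $u=0$. At the end we impose

$$\sigma^{(W-1)}_k(\emptyset,u)\le\tfrac12\quad\text{for all odd }u. \tag{10}$$

**Slots.** The *cell* $(\nu,b)$ is the vector consisting of $z_{\nu,b}$ and all $x_{t,b,i,c}$ with $\nu_t=\nu$. Its *background value* has cap $\zeta_j$, where $j$ is the depth of $\nu$, and all other coordinates zero.

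Each stage has its own variables for the root cell. For each $\nu\ne o$, all stages share $B=K^{J+4}$ *slots* $Y_{\nu,q}$, $q\in[B]$. A slot is a vector of variables with the shape of a cell at $\nu$. Choose independent uniformly random injections $\pi_{w,\nu}$ from the addresses at $\nu$ into $[B]$. In stage $w$, substitute

$$\text{cell }(\nu,b)\ =\ \text{background value}\ +\ m^w\,Y_{\nu,\pi_{w,\nu}(b)}. \tag{11}$$

Let $q_{w,\nu}$ be the slot assigned to the trail's address at $\nu$ in stage $w$.

**Marks.** A *dyadic interval* is a set $\{a2^i,\dots,(a+1)2^i-1\}\subseteq[W]$. Let $\mathcal P(w)$ be the partition of $[w]$ into at most $\log W$ dyadic intervals given by the binary expansion of $w$. Let $\mathcal C(w)$ consist of the $1+\log W$ dyadic intervals containing $w$.

For each dyadic $I$ and each $\nu\ne o$, introduce $K^4|I|$ *mark* variables $e_{I,\nu,q}$, where $q$ is read modulo $K^4|I|$. We require

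$$e_{I,\nu,q}\ge0,\qquad \sum_{q\in[K^4|I|]}e_{I,\nu,q}\le|I|. \tag{12}$$

To stage $w$ we add, for every $\nu\ne o$ and every address $b$,

$$e_{I,\nu,\pi_{w,\nu}(b)}\ge2z_{\nu,b}-1\qquad(I\in\mathcal C(w)). \tag{13}$$

The instances of (13) with $b=b(\nu)$ count as trail constraints.

Finally, we relax each of the constraints (4)–(6) and (13) of stage $w$ by its *compensation*

$$2K\sum_{(\nu,b)}\ \sum_{I\in\mathcal P(w)}m^{\,w-\min I}\,e_{I,\nu,\pi_{w,\nu}(b)}. \tag{14}$$

The outer sum runs over the non-root cells that occur in that constraint. There are at most $K+1$ of them. Before the substitution (11), the absolute values of the coefficients on cell variables sum to at most $2K$.

We call the result System LP:Stages. It has at most $6K^{2J+10}$ slot variables, and fewer than $K^{2J+11}\le m$ variables in all. It has at most $K^{3J+1}N+2m$ constraints.

**The trail distribution.** Slot $q$ of node $\nu$ is *blocked* in stage $w$ if

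$$q\equiv q_{w',\nu}\pmod{K^4|I|}$$

for some $I\in\mathcal P(w)\cup\mathcal C(w)$ and some $w'\in I$ with $w'<w$. At each node, the fraction of blocked slots is at most $(1+2\log W)/K^4\le K^{-3}$. A trail is *clean* if it is consistent in every stage and no $q_{w,\nu}$ is blocked in stage $w$.

**Lemma 3.3.** *For every choice of the injections there is a $2K$-spread trail distribution such that, averaged over the injections, the trail is clean with probability at least $1-K^{3J-K/2}$.*

*Proof.* We draw the trail stage by stage. Call stage $w$ *congested* if, for some non-leaf $\nu$ and address $b$, at least $K/2$ of the $K^2$ slots $\pi_{w,\nu\tau}(bs)$, $\tau,s\in[K]$, are blocked.

The blocked sets depend only on earlier stages, so they are independent of the injections of stage $w$. For fixed $(w,\nu,b)$, the probability of the event above is therefore at most

$$(K^2)^{K/2}(K^{-3})^{K/2}=K^{-K/2}.$$

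There are at most $K^{3J}$ such triples.

Suppose that stage $w$ is not congested. At the first visit to a non-leaf node $\nu$, draw the pointer $u$ uniformly among those for which none of the slots $\pi_{w,\nu\tau}(b(\nu)\,h(u,\tau))$ is blocked. For the root, this draw takes place at the link step. Each blocked slot excludes $N/K$ pointers, so at least $N/2$ remain.

Draw all other pointers uniformly, including all pointers in congested stages. Determine the symbols by (7) on downward steps, and draw them uniformly otherwise. This distribution is $2K$-spread, and the trail is clean if no stage is congested. □

**Lemma 3.4.** *If the trail is clean and $u_n$ is even, then System LP:Stages has a solution with all variables in $[0,1]$.*

*Proof.* Since the trail is clean, the slots $q_{w,\nu}$ of a node are distinct. Fill slot $q_{w,\nu}$ so that (11) gives the intended value of the cell $(\nu,b(\nu))$ in stage $w$. Its entries lie in $[0,m^{-w}]$. Set the unused slots to zero, and give the root cells their intended values.

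Set $e_{I,\nu,q_{w,\nu}}=1$ for $w\in I$, and set the other marks to zero. Then (9), (10), and (12) hold. The trail constraints hold because all their cells have exactly the intended values and the compensation is nonnegative.

Consider any other constraint of stage $w$. At the intended point it has slack at least $K^{-J-3}$. This follows from Lemma 3.1 for (4)–(6), and from $2\zeta_j\le1/K$ for (13). A cell in this constraint differs from its intended value only if its slot was filled by a stage $w'\ne w$. In that case, each coordinate differs by at most $m^{w-w'}$.

If $w'<w$, then $w'$ belongs to some $I\in\mathcal P(w)$, and the corresponding mark is $1$. The term $2Km^{w-\min I}$ in (14) covers the effect of this cell. All cells with $w'>w$ together change the constraint by at most $2K/m\le K^{-J-3}$. □

**Lemma 3.5.** *If the trail is clean and $u_n$ is odd, then every point violates some constraint of System LP:Stages by at least*

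$$m^{-1-(W-1)(2+\log W)}.$$

*Proof.* See Appendix. □

We can now prove the main result.

**Theorem 3.2.** *Under Assumption 2.1, let $p\ge m^{9/2}$ and $0<\epsilon\le1/5$. Suppose that a scan algorithm of capacity $S\le p/m^{9/2}$ estimates the optimal value of every problem in $\mathcal L(m,p)$ within $\epsilon$, with probability at least $2/3$. Then in the worst case it makes at least*

$$m^{-\eta}\min\{m,\ \sqrt m\,\log(1/\epsilon)\}$$

*scans.*

*Proof.* Put $L=\log(1/\epsilon)$. By (3), it suffices to prove the bound

$$\tfrac12\min\{K^{2J},\,K^{J-1}L\}. \tag{15}$$

If $L<K$, this follows from Theorem 3.1. Otherwise, let $W$ be the largest power of two not exceeding $\min\{K^J,L/K\}$. Let $N$ be the largest multiple of $K$ not exceeding $p/m^{3/2}$. Then System LP:Stages has at most $p$ constraints.

Write each constraint as $\ell\ge0$, with $\ell$ affine. The absolute values of the coefficients of $\ell$, including its constant term, sum to at most $m^W/4$. Introduce one more variable $y_1$, and maximize it over the unit box subject to

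$$y_1/2-m^{-W}\ell\le1/2\quad\text{for every }\ell.$$

For each choice of the injections, this is an encoding.

Suppose the trail is clean. If $u_n$ is even, the optimal value is $1$, by Lemma 3.4. If $u_n$ is odd, Lemma 3.5 bounds it by

$$1-2m^{1-W(3+\log W)}<1-2\epsilon.$$

Here we used $W(3+\log W)\log m\le WK\le L$. By Lemma 3.3, for some choice of the injections the algorithm finds the parity with probability at least $3/5$.

On the other hand, $n\le3K^{2J}$, so $n^3K^5\le m^3/K$. Also $S/N\le2m^{-3}$. By Lemma 2.2, fewer than $n/2$ scans give success probability at most $\tfrac12+4\sqrt{2/K}<\tfrac35$. Hence at least $n/2\ge WK^J$ scans are needed, which implies (15). □

Both terms in the minimum are best possible for $\mathcal L(m,p)$, apart from the factor $m^\eta$:

- Liu et al. [14, Theorem 1.1] find an $\epsilon$-optimal point in $\tilde O(m^2)$ space and $\tilde O(\sqrt m\log(pR^2/(\rho\epsilon)))$ scans. They require the feasible region to lie in a ball of radius $R$ and to contain a known ball of radius $\rho$. In our case $R=\sqrt m$ and $\rho=1/m$.
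- Assadi, Karpov, and Zhang [4, Theorem 1] solve the problem exactly, with high probability, in $O(m\log p)$ scans using space for $\tilde O(m^2)$ constraints.

For example, fix $0<\gamma<1$ and take $p$ polynomial in $m$ with $p^\gamma\ge m^{9/2}$. Then a working set of $p^{1-\gamma}$ constraints improves the worst-case scan count of these two algorithms by at most a factor $m^{o(1)}$.

## 4 Conclusions

We showed that, for polynomially many constraints and finite-precision shared memory, no rule for choosing a working set of at most $p/m^{9/2}$ constraints can reduce the worst-case number of scans below $\min\{m,\sqrt m\log(1/\epsilon)\}$ by a fixed power of $m$. For an IPM that fits this capacity and makes a bounded number of scans per iteration, this is an iteration bound. It holds for every barrier, search direction, and step rule. It applies to LP, and hence to any class of block diagonal SDPs that includes LP.

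The result concerns scans, not arithmetic operations, and the required $m$ is very large. It does not conflict with the savings from constraint reduction observed in practice.

Capacities between our thresholds and $p$ remain open. The exponents $5/2$ and $9/2$ include a loss of $n^3$ from Lemma 2.2, and the sharper methods of [15, 24] might reduce this loss. It would be especially interesting to know whether keeping a fixed fraction of the constraints allows polynomially fewer than $\sqrt m$ scans. We also do not know whether the factor $m^\eta$ can be replaced by a power of $\log m$.

## A Appendix: Proofs

We begin with the communication bound.

*Proof of Lemma 2.1.* By averaging, we may assume that the protocol is deterministic. Let $\Gamma$ be the trail and $\Pi_i$ the first $i$ messages.

Let $\mathbb P_t$ be the distribution in which the whole trail is drawn but only its first $t$ entries are planted. All other table entries are independent and uniform. Let $d(t,i)$ be the total variation distance between the laws of $(\Gamma,\Pi_i)$ under $\mathbb P_t$ and $\mathbb P_{t-1}$. Clearly $d(t,0)=0$.

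Given $\Gamma$, the inputs of the two players are independent. The inputs that produce a given transcript form a product set. Therefore, given $(\Gamma,\Pi_i)$, the law of either player's input is its law given $\Gamma$, conditioned on that player's factor of the product set.

Suppose that the sender of message $i$ does not own $F_t$. Then the conditional law of that message, given $(\Gamma,\Pi_{i-1})$, is the same under $\mathbb P_t$ and $\mathbb P_{t-1}$. Hence

$$d(t,i)=d(t,i-1). \tag{16}$$

Next we show that for $t\ge2$ and every $i$,

$$d(t,i)\le d(t-1,i)+\kappa^2\sqrt{M/N}. \tag{17}$$

Let $\rho_u$ be the conditional law of $F_t(u)$ given $(\Gamma,\Pi_i)$. The owner of $F_t$ does not own $F_{t-1}$. So $\rho_u$ is given by the same function of $(v_1,\dots,v_{t-2},\Pi_i)$ under both $\mathbb P_{t-1}$ and $\mathbb P_{t-2}$.

Given $\Gamma$, the distribution $\mathbb P_t$ is $\mathbb P_{t-1}$ conditioned on $F_t(u_{t-1})=v_t$, an event of probability $1/|V|$. Thus the likelihood ratio for $(\Gamma,\Pi_i)$ is $|V|\rho_{u_{t-1}}(v_t)$. Put

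$$f=\big(1-|V|\rho_{u_{t-1}}(v_t)\big)_+\in[0,1].$$

Then

$$d(t,i)=\mathbb E_{t-1}f\le\mathbb E_{t-2}f+d(t-1,i).$$

Under $\mathbb P_{t-2}$, given $v_1,\dots,v_{t-2}$, the pair $(u_{t-1},v_t)$ is independent of the tables. It takes each value with probability at most $\kappa^2/(N|V|)$. By the inequalities of Pinsker and Jensen,

$$\mathbb E_{t-2}f\le\frac{\kappa^2}{N}\sum_u\mathbb E_{t-2}\|\rho_u-\text{uniform}\|_{TV}
\le\kappa^2\Big(\frac1N\sum_u\mathrm I\big(F_t(u);\Pi_i\mid v_1,\dots,v_{t-2}\big)\Big)^{1/2},$$

where $\mathrm I$ is mutual information under $\mathbb P_{t-2}$. The entries of $F_t$ are conditionally independent, so the last sum is at most the entropy of $\Pi_i$, which is at most $M$. This proves (17).

Now start from $d(n,R)$. If the last sender does not own the current table, apply (16). Otherwise apply (17) and then (16). Each message lowers $t$ by at most one, and $R\le n-1$, so (17) is used only with $t\ge2$. We obtain

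$$d(n,R)\le R\kappa^2\sqrt{M/N}.$$

Under $\mathbb P_{n-1}$, the parity of $u_n$ is uniform and independent of the messages. The result follows. □

Next we bound the growth of errors along the tour.

*Proof of Lemma 3.2.* Write $\sigma_t=\sigma_t(b_t,u_t)$ and $\hat G_t=G_t(b_t,u_t)+\omega$. By (4) and (5),

$$\hat G_t\ge0,\qquad \sigma_{t+1}\ge\sigma_t-(\delta\hat G_t+\omega).$$

The times at which the tour is in the subtree of $\nu$ form an interval $T(\nu)$ starting at $t(\nu)$. Define the loss

$$\lambda(\nu)=\sum_{t\in T(\nu)}(\delta\hat G_t+\omega).$$

All terms are nonnegative, so

$$\sigma_t\ge\sigma_{t(\nu)}-\lambda(\nu)\quad\text{for }t\in T(\nu). \tag{18}$$

Put $\alpha_i=2K\delta(4r)^i$ and $\beta_i=(10K)^i$. Since $\delta=4r/K^3$ and $K$ is large, we have $(K+1)\alpha_J\le1/2$. We claim that a node of height $i$ satisfies

$$\lambda(\nu)\le\alpha_i\hat G_{t(\nu)}+\beta_i\omega. \tag{19}$$

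A leaf is visited once, so (19) holds for $i=0$. Let $i\ge1$, and abbreviate $\lambda=\lambda(\nu)$ and $\hat G=\hat G_{t(\nu)}$.

The node $\nu$ is visited $K+1$ times, always with the same cap. By (18), $\hat G_t\le\hat G+\lambda$ at each of these visits.

By consistency, the left side of the trail constraint (6) is $\sum_\tau z_{\nu\tau,b(\nu\tau)}$. Combining that constraint with (18) gives

$$\sum_\tau\hat G_{t(\nu\tau)}\le r\hat G+K\lambda+(K+1)\omega.$$

Split $\lambda$ into the visits to $\nu$ and the losses of its children, and apply the induction hypothesis:

$$\lambda\le(K+1)\big(\delta(\hat G+\lambda)+\omega\big)+\alpha_{i-1}\big(r\hat G+K\lambda+(K+1)\omega\big)+K\beta_{i-1}\omega.$$

Note that $(K+1)\delta\le\alpha_{i-1}$. On the right side, the coefficient of $\lambda$ is therefore at most $(K+1)\alpha_{i-1}\le1/2$. The coefficient of $\hat G$ is at most $2r\alpha_{i-1}$, and that of $\omega$ is at most $5K\beta_{i-1}$. Solving for $\lambda$ proves (19).

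At the root, $\hat G_0\le2\omega$ and $\sigma_0\ge z_o-\omega$. By (18) and (19),

$$\sigma_t\ge z_o-(\beta_J+3)\omega\quad\text{for all }t.$$

By (4), the caps on the trail are at least $z_o-(\beta_J+4)\omega\ge z_o-A\omega$. □

Finally, we follow the errors from stage to stage.

*Proof of Lemma 3.5.* Suppose that a point violates every constraint by at most $\omega\ge0$. Let $\Omega_w$ be the smallest number that is at least $\omega$ and bounds both of the following in stages $0,\dots,w$:

- the violations of the trail constraints *without* their compensation;
- the initial gap $G_0$ on the trail.

Stage $0$ has no compensation, so $\Omega_0=\omega$. By Lemma 3.2, all scores and caps on the trail in stage $w$ are at least $1-A\Omega_w$. By (13),

$$e_{I,\nu,q_{w,\nu}}\ge1-(2A+1)\Omega_w\quad\text{for }w\in I.$$

Fix $I$ and $\nu$. Since the trail is clean, these $|I|$ marks are distinct variables. By (12), every other mark for $(I,\nu)$ is at most

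$$|I|\,(2A+2+K^4)\,\Omega_{\max I}\le K^{2J+1}\Omega_{\max I}. \tag{20}$$

Now let $w\ge1$. A trail constraint of stage $w$ uses only slots of the form $q_{w,\nu}$. These are not blocked, so (20) applies to every mark in its compensation. By (14), the compensation is at most

$$\frac m2\max_{I\in\mathcal P(w)}m^{\,w-\min I}\,\Omega_{\max I}.$$

By (9), the initial gap in stage $w$ is at most $(2A+1)\Omega_{w-1}\le m\Omega_{w-1}$. One interval of $\mathcal P(w)$ ends at $w-1$, so these estimates give

$$\Omega_w\le\max_{I\in\mathcal P(w)}m^{\,w-\min I+1}\,\Omega_{\max I}. \tag{21}$$

Let $D(w)$ be the total length of all dyadic intervals contained in $[w]$. Then $D(w)\le w(1+\log W)$. We claim that

$$\Omega_w\le m^{w+D(w)}\omega.$$

This holds for $w=0$. Let $I\in\mathcal P(w)$ and $w'=\max I$. The interval $I$ is contained in $[w]$ but not in $[w']$, so $D(w)\ge D(w')+|I|$. Also $w-\min I+1=(w-w')+|I|$. The claim now follows from (21) by induction.

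Since $u_n$ is odd, (10) gives $1-A\Omega_{W-1}\le\tfrac12+\omega$. Therefore

$$\tfrac12\le(A+1)\,m^{(W-1)(2+\log W)}\,\omega,$$

and the lemma follows from $2(A+1)\le m$. □
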